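# Worst-Case Regret Exponents of Risk-Aware Beam Refinement with Noise-Free Training

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online beam refinement tunes the pointing directions of a millimeter wave beam pair during operation. The two-layer method of Va, Shimizu, Bansal, and Heath accounts for risk when it selects beam pairs, but it refines them for average strength. In this paper, we determine how fast a pair can be refined for its risk, i.e., the probability that its strength falls below a reference level. We assume fixed arrays, bounded IID channels with any number of paths, and a margin condition at the reference level. Each time step allows $B$ noise-free measurements, listed in advance. For every fixed $B$, we prove a lower bound on the worst-case regret over $n$ steps and give an algorithm that matches it within a factor $n^{o(1)}$. The exponent of $n$ is determined by a lattice-point count from the theory of log canonical thresholds. With $16\times16$ arrays at both ends, it is $4/5$ for $B=1$ and $7/13$ for $B=30$, and it equals $1/2$ if and only if $B\ge35$. If only binary risk signals are kept, it is $5/6$ for $B=1$ and $4/5$ for every fixed $B\ge2$.

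## I. Introduction

A base station (BS) that knows where a vehicle is can learn, one user after another, where to point its beams. Va, Shimizu, Bansal, and Heath [1] split this task into two layers. The first selects beam pairs from a codebook and uses a binary risk signal to avoid pairs that are often weak. The second tunes the four angles of each selected pair by hierarchical optimistic optimization (HOO) [2]. They single out risk-awareness as the feature that makes such learning usable.

The second layer has three limitations. First, it maximizes the average strength, so a refined pair can still be in outage often. Second, it measures each pair once per step, although the protocol trains 30 directions on the same channel realization. Third, it comes with no regret bound. For the average strength, the regret is easy to control: the problem is a linear bandit, and one measurement per step gives $\tilde O(\sqrt n)$ [3]. The risk, however, is in general only a Lipschitz function of the four angles, for which continuum-armed bandit (CAB) theory gives $\tilde O(n^{5/6})$.

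We determine how far this rate can be improved. The setting, detailed in Section II, has bounded IID channels with unrestricted multipath, a margin condition, and noise-free training lists that are fixed before each step. Performance is the risk of the single refined pair. This paper makes the following contributions.

- We prove a regret lower bound for every training budget $B$. It holds for all algorithms, even if training is free and may use any directions.
- We give an algorithm with the same exponent. Its bound holds even if every trained direction is charged.
- We find the optimal exponents when only binary risk signals are kept. Measurements beyond the second then leave the exponent unchanged.
- We evaluate the exponent for the arrays of [1]. It is $4/5$ with one strength measurement and $7/13$ if all 30 are given to one pair. It first reaches $1/2$ at 35.

The closest learning results concern CABs. With one binary observation per step, a Lipschitz objective in $D$ dimensions has regret exponent $(D+1)/(D+2)$ [2], [4]. Torossian, Garivier, and Picheny [5] optimize quantiles and other risks from real-valued samples, and they obtain the same rate as for the mean. Local polynomial fits improve the rate when the objective has more derivatives [6]. In our problem each *realization* is smooth, while the objective need not be. Several queries of one realization have been studied for convex losses [7], and chaining has been used to exploit richer feedback in nonparametric problems [8]. We know of no earlier result that gives the regret exponent for a threshold probability as a function of the number of queries.

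Several of our tools are borrowed. The algorithm combines successive elimination [9], multilevel estimation of smoothed distribution functions [10], and barycentric spanners [11]. The hard channels hide a perturbation with vanishing moments along an unknown direction, in the spirit of [12]. The link between log canonical thresholds, colength, and lattice points is due to de Fernex, Ein, and Mustață [13], building on Howald [14]. It is stated explicitly by Zhuang [15, Lemma 3.4]. We turn their argument into a uniform estimate of real volumes, using [16] and [17], and show that this volume governs the regret.

Section II gives the model. Section III presents the algorithm and the regret bounds. Section IV evaluates the exponent, and Section V concludes. All proofs are in the appendices.

## II. System and Data Model

### A. System model

We use the wideband geometric channel and the progressive phase-shift beams of [1]. Let $D$ be the total number of array axes at the two ends, each with $N\ge2$ elements. Two $16\times16$ planar arrays give $D=4$ and $N=16$.

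A beam pair is specified by its phase increments $\Omega\in\mathbb R^D$, taken relative to the codebook pair being refined. We call $\Omega$ its direction. Let $\mathbf a(\Omega)$ have entries $N^{-D/2}e^{\mathrm i\langle k,\Omega\rangle}$ for $k\in\{0,\dots,N-1\}^D$. If $\mathbf h_m$ is the vectorized channel at tap $m$, with phase conventions absorbed, the channel strength is

$$\gamma(\Omega)=\sum_m|\mathbf a(\Omega)^*\mathbf h_m|^2=\mathbf a(\Omega)^*\mathbf Q\,\mathbf a(\Omega),\qquad \mathbf Q=\sum_m\mathbf h_m\mathbf h_m^*. \tag{1}$$

We put no limit on the number of paths or taps. The steering vectors of any open set of directions span $\mathbb C^{N^D}$, and with a Nyquist pulse, paths can be placed on separate taps. Hence every positive semidefinite $\mathbf Q$ can occur.

The function $\gamma$ lies in the space $\mathcal F$ of real trigonometric polynomials of degree at most $N-1$ in each variable. Put

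$$q=2N-2,\qquad \mathcal I=\{0,\dots,q\}^D,\qquad M=|\mathcal I|=\dim\mathcal F.$$

We also use the coordinates and weight

$$x_j=\tan(\Omega_j/2),\qquad W(x)=\prod_{j=1}^D(1+x_j^2)^{N-1}. \tag{2}$$

Since $e^{\mathrm i\Omega_j}=(1+\mathrm ix_j)/(1-\mathrm ix_j)$, the map $f\mapsto Wf$ is a linear bijection from $\mathcal F$ onto the real polynomials with exponents in $\mathcal I$.

### B. Data model

The search region $\mathcal X\subset(-\pi,\pi)^D$ is a compact set equal to the closure of its nonempty interior, such as a 3 dB cell around the codebook pair. Step $t$ has a channel with strength $\gamma_t$ and a reference level $\theta_t$. These pairs are IID over time. The risk signal of a direction is $\mathbf 1\{\gamma_t(\Omega)<\theta_t\}$, and its risk is

$$J(\Omega)=\mathbb P[\gamma_t(\Omega)<\theta_t].$$

A constant reference makes $J$ the outage probability. Taking $\theta_t$ to be the strongest of some fixed competing pairs, divided by $\Gamma_{\rm risk}$, gives the relative risk signal of [1]. Our upper bounds allow any reference. Our lower bounds use a constant one.

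Let $\mathcal C(L)$ be the class of laws with $0\le\gamma_t\le1$ and $0\le\theta_t\le1$ that satisfy the margin condition

$$\mathbb P\big[\,|\gamma_t(\Omega)-\theta_t|\le w\,\big]\le Lw\qquad\text{for all }\Omega\in\mathcal X,\ w>0. \tag{3}$$

This holds, for example, if $\gamma_t(\Omega)-\theta_t$ has a density bounded by $L/2$.

Throughout, $C$ denotes a constant that may change from line to line. It may depend on $N,D,\mathcal X,B,L$ and on fixed exponents, but never on the horizon, the law, or the algorithm.

## III. Online Risk-Aware Beam Refinement

### A. Problem statement

At step $t$, the BS uses past feedback to choose its current refined direction $\hat\Omega_t\in\mathcal X$ and a training list $\mathcal S_t\subset\mathbb R^D$ with $|\mathcal S_t|\le B$. It may randomize, and it knows the horizon $n$ and the constant $L$.

With *strength feedback*, it then observes $\theta_t$ and $\gamma_t(\Omega)$ for all $\Omega\in\mathcal S_t$. With *binary feedback*, it observes only the risk signals of these directions. As in [1], the list is sent before training and the measurements are noise-free. The regret is

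$$R[n]=\sum_{t=1}^n\mathbb E\big[J(\hat\Omega_t)-J^\star\big],\qquad J^\star=\min_{\Omega\in\mathcal X}J(\Omega).$$

The minimax regret is the infimum over algorithms of the supremum of $R[n]$ over $\mathcal C(L)$.

### B. Quantifying the reach of a training list

For $b\in[0,\infty)^D$, define

$$\mathcal A(b)=\{\alpha\in\mathcal I:\langle b,\alpha\rangle<1\},\qquad \kappa(B)=\min\Big\{\sum_{j}b_j:\ |\mathcal A(b)|\le B\Big\}. \tag{4}$$

The feasible set is closed and contains $(1,\dots,1)$. Lowering an entry larger than 1 to 1 does not change $\mathcal A(b)$, so the minimum is attained in $[0,1]^D$. The regret exponent will be

$$\beta(B)=\max\Big\{\frac12,\ \frac{\kappa(B)}{1+\kappa(B)}\Big\}. \tag{5}$$

To interpret $\kappa$, let $v(\Omega)\in\mathbb R^M$ have entries $M^{-1/2}$, $(2/M)^{1/2}\cos\langle k,\Omega\rangle$, and $(2/M)^{1/2}\sin\langle k,\Omega\rangle$. Here one $k$ is taken from each pair $\pm k$ of nonzero frequencies of $\mathcal F$. Then $\|v(\Omega)\|=1$, and every element of $\mathcal F$ has the form $\langle\xi,v(\cdot)\rangle$.

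Training a list $\mathcal S$ reveals the projection of $\xi$ on $U=\operatorname{span}v(\mathcal S)$. The remaining uncertainty about the strength at $\Omega$ is proportional to

$$\sigma_U(\Omega)=\operatorname{dist}(v(\Omega),U).$$

**Lemma 1.** *Let $0<c<\kappa(B)$. There is a constant $C$ such that, for every subspace $U\subset\mathbb R^M$ of dimension at most $B$ and every $\epsilon>0$,*

$$\operatorname{vol}\{\Omega\in\mathcal X:\sigma_U(\Omega)\le\epsilon\}\le C\epsilon^c.$$

The uniformity in $U$ is essential, because an algorithm may cluster its measurements at scales that depend on $\epsilon$.

### C. Multilevel elimination algorithm

We work in the coordinates (2) and keep the symbols $\mathcal X$ and $J$. A measurement at $x$ gives the value of the polynomial $p_t=W(\gamma_t-\theta_t)$, and $J(x)=\mathbb P[p_t(x)<0]$. Fix a minimizer $b\in[0,1]^D$ in (4), and write $\mathcal A=\mathcal A(b)$.

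Let $\mathcal Z_1$ be a maximal $(1/n)$-separated subset of the interior of $\mathcal X$. Choose $\tau\in(0,1/n]$ with $\mathcal Z_1+\tau\mathcal A\subset\mathcal X$. *Sampling* a point $u\in\mathcal Z_1$ means naming $u$ as the refined direction and training the list $u+\tau\mathcal A$. The measurements determine the Newton interpolant

$$T_t(u,x)=\sum_{\alpha\in\mathcal A}\frac{\Delta_\tau^\alpha p_t(u)}{\alpha!\,\tau^{|\alpha|}}\prod_{j=1}^D\prod_{m=0}^{\alpha_j-1}(x_j-u_j-m\tau), \tag{6}$$

where $\Delta_\tau^\alpha$ is the mixed forward difference with step $\tau$. Only trained directions appear in (6), since $\mathcal A$ is closed under decreasing a coordinate.

We smooth the risk signal and split it into levels. Let

$$\rho(y)=\frac1{1+e^y},\qquad \psi_0=\rho,\qquad \psi_\ell(y)=\rho(2^\ell y)-\rho(2^{\ell-1}y)\quad(\ell\ge1).$$

At level $\ell$, partition $\mathbb R^D$ into boxes, called tiles, with side $\frac12c_12^{-\ell b_j}$ along axis $j$. The constants $c_1$ and $C_0$ used in the algorithm are fixed in Appendix A.

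Put $r=\lceil2\log_2n\rceil$ and $d=\binom{r+D}{D}$. Every nonempty finite set $Z\subset\mathbb R^D$ contains at most $d$ *anchors* $u$, with coefficients $|\lambda_u(x)|\le1$, such that

$$f(x)=\sum_u\lambda_u(x)f(u)\qquad\text{for all }x\in Z\text{ and all polynomials }f\text{ of degree}\le r. \tag{7}$$

To find them, evaluate the vector of monomials of degree at most $r$ at each point of $Z$. Among these vectors, choose a basis of their span with the largest volume. Cramer's rule then bounds the coefficients [11].

**Algorithm 1: Multilevel Elimination.** Run phases $k=1,2,\dots$ until $n$ steps have been used.

1. For each level $\ell=0,\dots,k$ and each tile that meets $\mathcal Z_k$, choose anchors for the points of $\mathcal Z_k$ in that tile.
2. Sample each level-$\ell$ anchor for $s_{k,\ell}=\lceil d^2(k+1)^22^{2k-\ell}\log n\rceil$ steps.
3. For each level-$\ell$ anchor $u$ and each $x\in\mathcal Z_k$ in its tile, let $\hat H_\ell(u,x)$ be the average of $\psi_\ell(T_t(u,x))$ over those steps.
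4. Set $\hat J_k(x)=\sum_{\ell=0}^k\sum_u\lambda_u(x)\hat H_\ell(u,x)$, where $u$ runs over the anchors of the level-$\ell$ tile of $x$.
5. Set $\mathcal Z_{k+1}=\{x\in\mathcal Z_k:\hat J_k(x)\le\min_{\mathcal Z_k}\hat J_k+2C_02^{-k}\}$.

The algorithm interpolates twice. Formula (6) extends one channel realization over a tile, with error at most $2^{-\ell}$. Formula (7) combines different realizations to cancel the bias caused by this error.

### D. Regret analysis

**Theorem 1.** *Assume strength feedback. For every $B\ge1$, every $n\ge3$, and every law in $\mathcal C(L)$, Algorithm 1 satisfies*

$$R[n]\le C\,n^{\beta(B)}(\log n)^{3D+4}.$$

*It trains only directions in $\mathcal X$. The bound remains valid if the excess risks of all trained directions are added to the regret.*

The next theorem is our main result.

**Theorem 2.** *There is a constant $L_0$, depending only on $N$ and $D$, with the following property. Fix $L\ge L_0$, $B\ge1$, and $\eta>0$, and let $n$ be large enough. For every algorithm with strength feedback, some law in $\mathcal C(L)$ with a constant reference level gives*

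$$R[n]\ge n^{\beta(B)-\eta}.$$

The exponent can be understood as follows. In the hard laws, one unknown direction has its risk lowered by about $\epsilon$. This is done by changing only the channels whose strength in that direction is within $O(\epsilon)$ of the reference. Such a channel appears about once in $1/\epsilon$ steps. By Lemma 1, one list can recognize it for only about a fraction $\epsilon^{\kappa}$ of the possible directions. The search therefore takes about $\epsilon^{-1-\kappa}$ steps.

**Theorem 3.** *Assume binary feedback and fix $L\ge L_0$. The minimax regret over $\mathcal C(L)$ is $n^{(D+1)/(D+2)+o(1)}$ for $B=1$. It is $n^{D/(D+1)+o(1)}$ for every fixed $B\ge2$.*

Since $\kappa(1)=D$, one strength measurement gives the same exponent as any fixed number $B\ge2$ of risk signals. Theorem 3 also shows that no modification of HOO can beat the exponent $5/6$ in four dimensions while it receives one risk signal per step.

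## IV. Numerical Values of the Exponent

All values in this section are exact.

**Proposition 1.**

*(a) For all $N\ge2$ and $1\le B\le D+1$, we have $\kappa(B)=D-(B-1)/2$.*

*(b) For $D=4$ and $N\ge16$, we have $\kappa(30)=7/6$.*

*(c) For $D=4$ and $N\ge16$, we have $\kappa(B)\le1$ if and only if $B\ge35$.*

**Table I.** Minimax regret exponents for $16\times16$ arrays at both ends and $L\ge L_0$.

| Budget $B$ | 1 | 2 | 3 | 4 | 5 | 30 | $\ge35$ |
|---|---|---|---|---|---|---|---|
| $\kappa(B)$ | 4 | 7/2 | 3 | 5/2 | 2 | 7/6 | $\le1$ |
| Strength feedback | 4/5 | 7/9 | 3/4 | 5/7 | 2/3 | 7/13 | 1/2 |
| Binary feedback | 5/6 | 4/5 | 4/5 | 4/5 | 4/5 | 4/5 | 4/5 |

Recovering the whole function $\gamma_t$ would take $31^4=923{,}521$ measurements, yet 35 already give the same exponent. For $B=30$, a minimizer in (4) is $b=(1/6,1/3,1/3,1/3)$. The best list thus favors one axis, although the model treats all four alike. With equal weights, the bound for Algorithm 1 would have exponent $4/7$ instead of $7/13$.

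## V. Conclusions

We found the minimax regret exponent of risk-aware beam refinement for every fixed training budget, with strength feedback and with binary feedback. For the arrays of [1], refining for risk attains the square-root exponent available for the average strength exactly when at least 35 strengths are measured per step. No fixed number of risk signals attains it.

These are worst-case asymptotic statements. The constants depend on the array size, and the one in Lemma 1 comes from a compactness argument. The hard channels have many paths, so sparse channels may be easier. Algorithm 1 extrapolates from closely spaced measurements and relies on the absence of noise. We have not determined the exponents under measurement noise or for the joint refinement of several pairs.

## Appendix A: Proof of Theorem 1

Write $p$ and $T$ for generic copies of $p_t$ and $T_t$, and put $\kappa=\kappa(B)$ and $\bar\kappa=\max\{1,\kappa\}$. The coefficients of $p$ are bounded by $C$. Since $W\ge1$, condition (3) gives $\mathbb P[|p(x)|\le w]\le Lw$. For $x,x'\in\mathcal X$, it follows that

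$$\mathbb E\,e^{-|p(x)|/w}\le Lw,\qquad \mathbb P\big[\mathbf 1\{p(x)<0\}\ne\mathbf 1\{p(x')<0\}\big]\le C\|x-x'\|. \tag{8}$$

The second bound holds because a sign change forces $|p(x)|\le C\|x-x'\|$. In particular, $J$ is Lipschitz.

*Interpolation within one realization.* Let $x\in\mathcal X$ and $\tau\le w\le1$, and let $u\in\mathbb C^D$ satisfy $|u_j-x_j|\le w^{b_j}$. By Newton's formula, the sum in (6) equals $p(x)$ when it is taken over all of $\mathcal I$.

Each quotient $\Delta^\alpha_\tau p(u)/\tau^{|\alpha|}$ is an average of values of $\partial^\alpha p$ on a bounded set, so it is bounded by $C$. Since $\tau\le w\le w^{b_j}$, each factor $x_j-u_j-m\tau$ has modulus at most $(q+1)w^{b_j}$. Each term with $\alpha\notin\mathcal A$ is therefore at most $Cw^{\langle b,\alpha\rangle}\le Cw$ in modulus. Hence $|T(u,x)-p(x)|\le C_1w$ for a constant $C_1\ge1$.

This difference vanishes at $u=x$. Set $c_1=1/C_1$. The Schwarz lemma on complex lines through $x$ gives

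$$|T(u,x)-p(x)|\le w\qquad\text{whenever }|u_j-x_j|\le c_1w^{b_j}\text{ for all }j. \tag{9}$$

*Bias.* A completed phase $k$ has at least $4^k$ steps. Thus $4^k\le n$, and (9) applies with $w=2^{-\ell}$ for every $\ell\le k$. Define

$$H_\ell(u,x)=\mathbb E\,\psi_\ell(T(u,x)).$$

We have $|\rho(y)|\le1$ for $|\operatorname{Im}y|\le1$, because $\operatorname{Re}e^y\ge0$ there. Since $p(x)$ is real, $H_\ell(\cdot,x)$ is holomorphic and bounded by 2 on the polydisc in (9).

The tile of $x$ lies in the concentric polydisc with half the radii. By Cauchy's estimates, the Taylor polynomial of total degree $r$ approximates $H_\ell(\cdot,x)$ there within $2\cdot2^{-r}\le2/n^2$. Applying (7) to this polynomial gives

$$\Big|\sum_u\lambda_u(x)H_\ell(u,x)-\mathbb E\,\psi_\ell(p(x))\Big|\le\frac{2(d+1)}{n^2}\le\frac Cn. \tag{10}$$

For real $y$ we have $|\rho(y)-\mathbf 1\{y<0\}|\le e^{-|y|}$. The levels telescope, so (8) gives

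$$\Big|\sum_{\ell=0}^k\mathbb E\,\psi_\ell(p(x))-J(x)\Big|\le L2^{-k}. \tag{11}$$

*Sampling error.* On the real line, $|\psi_\ell|\le1$, and $\psi_\ell(y)^2\le4e^{-2^\ell|y|}$ for $\ell\ge1$. By (8) and (9), every $u$ in the level-$\ell$ tile of $x$ satisfies

$$\mathbb E\,\psi_\ell(T(u,x))^2\le C2^{-\ell}.$$

For $\ell=0$ this is trivial. The schedule of a phase is fixed at its start, so Bernstein's inequality applies conditionally on the earlier phases. With probability at least $1-n^{-D-2}$,

$$|\hat H_\ell(u,x)-H_\ell(u,x)|\le C\left(\sqrt{\frac{2^{-\ell}\log n}{s_{k,\ell}}}+\frac{\log n}{s_{k,\ell}}\right)\le\frac{C2^{-k}}{d(k+1)}. \tag{12}$$

There are at most $n$ batches of samples and at most $Cn^D$ points $x$. Hence (12) holds for all of them, except on an event of probability $C/n$. That event adds at most $C$ to the regret. Outside it, (10)–(12) give a constant $C_0$, independent of the elimination rule, such that

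$$|\hat J_k(x)-J(x)|\le C_02^{-k}$$

for every completed phase $k$ and every $x\in\mathcal Z_k$.

*Regret.* The best point of $\mathcal Z_1$ is then never eliminated. Every point of $\mathcal Z_{k+1}$ has excess risk at most $4C_02^{-k}+C/n$. Since $\tau\le1/n$, every direction named or trained in phase $k$ has excess risk at most $C2^{-k}+C/n$.

At most $C2^{\ell\kappa}$ tiles of level $\ell$ meet $\mathcal X$, and $d\le C(\log n)^D$. For $k\le\log_2n$, the length of phase $k$ is therefore at most

$$\sum_{\ell=0}^kC2^{\ell\kappa}\,d\,s_{k,\ell}\le C(\log n)^{3D+4}\,2^{k(1+\bar\kappa)}.$$

Let $k_0=\lfloor\log_2n/(1+\bar\kappa)\rfloor$. The phases up to $k_0$ cost at most $C(\log n)^{3D+4}2^{k_0\bar\kappa}$, and the later steps cost at most $Cn2^{-k_0}$. Since $\beta(B)=\bar\kappa/(1+\bar\kappa)$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

*The base law.* Every frequency of $\mathcal F$ is a difference of two element indices. Hence the $m$-th entry of $v(\Omega)$ equals $\mathbf a(\Omega)^*\mathbf G_m\mathbf a(\Omega)$ for some Hermitian $\mathbf G_m$. Fix $\delta>0$ so small that

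$$\mathbf Q=\tfrac12\mathbf I+\delta\sum_m\xi_m\mathbf G_m$$

has its eigenvalues in $[0,1]$ whenever $\|\xi\|\le2$. With $\theta=1/2$, this is a valid channel, and

$$\gamma(\Omega)-\theta=\delta\langle\xi,v(\Omega)\rangle.$$

Let $P_0$ make $\xi$ uniform on the ball of radius 2 in $\mathbb R^M$. Then $\langle\xi,v(\Omega)\rangle$ has a bounded symmetric density that does not depend on $\Omega$, so the risk is $1/2$ everywhere. Every law with density at most $3/2$ relative to $P_0$ lies in $\mathcal C(L_0)$, for some $L_0$ depending only on $N$ and $D$.

*The hard laws.* Fix a smooth radial function $\chi:\mathbb R^M\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. Fix a smooth even function $\phi$, supported in $[-1,1]$, with $\phi^{(2D)}(0)<0$ and $|\phi^{(2D+1)}|\le1/2$. For $\zeta\in\mathcal X$ and small $\epsilon>0$, define

$$g_\zeta(\xi)=\chi(\xi)\,\phi^{(2D+1)}\big(\langle\xi,v(\zeta)\rangle/\epsilon\big),\qquad dP_\zeta=(1+g_\zeta)\,dP_0.$$

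The function $g_\zeta$ is odd, so $P_\zeta$ is a probability law in $\mathcal C(L_0)$. Its risk is

$$J_\zeta(\Omega)=\tfrac12+\mathbb E_0\big[g_\zeta\,\mathbf 1\{\langle\xi,v(\Omega)\rangle<0\}\big].$$

Let $\bar\chi$ be the density of $\langle\xi,v(\zeta)\rangle$ under the measure $\chi\,dP_0$. It is continuous, positive at 0, and independent of $\zeta$. We have

$$J_\zeta(\zeta)-\tfrac12=\epsilon\int_{-1}^0\phi^{(2D+1)}(s)\,\bar\chi(\epsilon s)\,ds=\epsilon\big(\phi^{(2D)}(0)\bar\chi(0)+o(1)\big).$$

Also, $g_\zeta$ is supported in a slab of width $2\epsilon$. Hence there is $c_0>0$ such that, for small $\epsilon$ and all $\Omega$,

$$J_\zeta(\zeta)\le\tfrac12-c_0\epsilon,\qquad |J_\zeta(\Omega)-\tfrac12|\le\mathbb E_0|g_\zeta|\le C\epsilon. \tag{13}$$

*What a projection reveals.* Let $\Pi_U$ be the orthogonal projection on a subspace $U$, and let $h$ be measurable with $|h|\le1$. Suppose $\sigma=\sigma_U(\zeta)>0$. Let $e$ be the unit vector along $v(\zeta)-\Pi_Uv(\zeta)$, so that $\langle e,v(\zeta)\rangle=\sigma$.

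The function $h(\Pi_U\xi)$ is constant along $e$, and the density of $P_0$ is constant on the support of $\chi$. Integrating by parts $2D+1$ times along $e$ gives

$$\big|\mathbb E_0[g_\zeta\,h(\Pi_U\xi)]\big|=\Big(\frac\epsilon\sigma\Big)^{2D+1}\Big|\mathbb E_0\Big[(\partial_e^{2D+1}\chi)\,\phi\Big(\frac{\langle\xi,v(\zeta)\rangle}{\epsilon}\Big)h(\Pi_U\xi)\Big]\Big|\le C\epsilon\Big(\frac\epsilon\sigma\Big)^{2D+1}.$$

Take the supremum over $h$ and combine with (13). This yields

$$\mathbb E_0\big|\mathbb E_0[g_\zeta\mid\Pi_U\xi]\big|\le C\epsilon\min\big\{1,(\epsilon/\sigma_U(\zeta))^{2D+1}\big\}.$$

Write $\operatorname{avg}_\zeta$ for the uniform average over $\mathcal X$. Split $\mathcal X$ into the set where $\sigma_U\le\epsilon$ and the sets where $2^{m-1}\epsilon<\sigma_U\le2^m\epsilon$ for $m\ge1$, and apply Lemma 1 to each. The resulting series converges because $\kappa(B)\le D$. We obtain

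$$\operatorname{avg}_\zeta\mathbb E_0\big|\mathbb E_0[g_\zeta\mid\Pi_U\xi]\big|\le C\epsilon^{1+c}\qquad\text{if }\dim U\le B\text{ and }0<c<\kappa(B). \tag{14}$$

This holds for every value of $B$. Taking $B=1$ and $U=\mathbb R\,v(\Omega)$ gives

$$\operatorname{avg}_\zeta|J_\zeta(\Omega)-\tfrac12|\le C\epsilon^{1+c}\qquad\text{for all }\Omega\text{ and }0<c<D. \tag{15}$$

For a given list and type of feedback, let $\bar g_\zeta$ be the conditional expectation of $g_\zeta$ under $P_0$, given the feedback of one step.

**Lemma 2.** *Let $\nu>0$. Suppose that $\operatorname{avg}_\zeta\mathbb E_0\bar g_\zeta^2\le C\epsilon^{1+\nu}$ for every allowed list and all small $\epsilon$. Then, for large $n$, every algorithm has $R[n]\ge n^{\nu/(1+\nu)}/C$ under one of the laws $P_\zeta$.*

*Proof.* The likelihood ratio of the feedback is $1+\bar g_\zeta$, where $\bar g_\zeta$ has mean zero and modulus at most $1/2$. For $|y|\le1/2$ we have $-\log(1+y)\le-y+y^2$. So the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_\zeta)$ of one step's feedback is at most $\mathbb E_0\bar g_\zeta^2$.

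Under $P_0$, the law of the lists does not depend on $\zeta$. By the chain rule, the divergence of the whole history averages to at most $Cn\epsilon^{1+\nu}$. By Pinsker's and Jensen's inequalities, the total variation distance averages to at most $C(n\epsilon^{1+\nu})^{1/2}$.

Change measure using the second bound in (13), and apply (15) with $c=1/2$. For every $t\le n$,

$$\operatorname{avg}_\zeta\mathbb E_\zeta\big[\tfrac12-J_\zeta(\hat\Omega_t)\big]\le C\epsilon^{3/2}+C\epsilon\,(n\epsilon^{1+\nu})^{1/2}.$$

Take $\epsilon$ to be a small constant times $n^{-1/(1+\nu)}$. For large $n$, the right side is at most $c_0\epsilon/2$. The first bound in (13) then shows that the regret averages to at least $c_0n\epsilon/2$. ∎

With strength feedback, the observation is equivalent to $\Pi_U\xi$ for $U=\operatorname{span}v(\mathcal S)$. Since $\bar g_\zeta^2\le|\bar g_\zeta|$, the bound (14) allows every $\nu\in(0,\kappa(B))$ in Lemma 2. This proves the theorem when $\kappa(B)\ge1$.

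*The square-root bound.* It remains to prove a lower bound of order $\sqrt n$. We do so even when $\xi$ is fully observed. Choose distinct $\zeta_1,\zeta_2\in\mathcal X$, and put

$$I_m=\mathbf 1\{\langle\xi,v(\zeta_m)\rangle<0\},\qquad dP_\pm=\big(1\pm\epsilon(I_1-I_2)\big)\,dP_0,$$

with $\epsilon\le1/2$. Since $v(\zeta_1)\ne v(\zeta_2)$, the number $c_2=P_0[I_1=1,I_2=0]$ is positive. The two risks satisfy

$$J_++J_-\equiv1,\qquad J_-(\zeta_1)=J_+(\zeta_2)=\tfrac12-c_2\epsilon.$$

So the two excess risks of any direction in $\mathcal X$ are nonnegative and sum to at least $2c_2\epsilon$.

The divergence between $P_+$ and $P_-$ is at most $C\epsilon^2$. Take $\epsilon$ to be a small constant times $n^{-1/2}$, so that the two laws of the history have total variation distance at most $1/2$. The two regrets then sum to at least $c_2n\epsilon$. ∎

## Appendix C: Proof of Theorem 3

*Lower bound for $B=1$.* If $\Omega$ is trained, then $\bar g_\zeta=\pm2(J_\zeta(\Omega)-1/2)$. By (13) and (15),

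$$\operatorname{avg}_\zeta\mathbb E_0\bar g_\zeta^2\le C\epsilon^{2+c}\qquad\text{for }0<c<D.$$

Lemma 2 applies with $\nu$ arbitrarily close to $D+1$.

*Lower bound for any $B$.* Let $S_K$ be the Fejér mean of order $K$ of the function $\mathbf 1\{y<0\}$ on $(-\pi,\pi)$. It takes values in $[0,1]$. The $m$-th Fourier coefficient of the indicator is $O(1/|m|)$. Hence the absolute values of the coefficients of $S_K$ sum to $O(\log K)$, and by Parseval's identity its $L^1$ error is $O(K^{-1/2})$. Take $K=\lceil\epsilon^{-2D-2}\rceil$.

Fix a list, and let $E$ be the event that its risk signals show a given pattern. Then $\mathbf 1_E$ is a product of at most $B$ indicators $\mathbf 1\{\langle\xi,v(\Omega)\rangle<0\}$ or their complements. Replace each factor by $S_K$ or $1-S_K$, evaluated at $\langle\xi,v(\Omega)\rangle\in[-2,2]$. The error in $L^1(P_0)$ is at most $C\epsilon^{D+1}$. The result is a finite sum, independent of $\zeta$, of the form

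$$\sum_ya_y\,e^{\mathrm i\langle y,\xi\rangle},\qquad\sum_y|a_y|\le C\log^B(1/\epsilon).$$

Each exponential depends only on a projection of $\xi$ of dimension at most one. We can therefore apply (14) with $B=1$ to each term. For $0<c<D$,

$$\operatorname{avg}_\zeta\big|\mathbb E_0[g_\zeta\mathbf 1_E]\big|\le C\epsilon^{1+c}\log^B(1/\epsilon).$$

Finally, $\mathbb E_0\bar g_\zeta^2\le\mathbb E_0|\bar g_\zeta|=\sum_E|\mathbb E_0[g_\zeta\mathbf 1_E]|$, and there are at most $2^B$ patterns. Lemma 2 applies with every $\nu\in(0,D)$.

*Upper bounds.* By (8), $J$ is Lipschitz. For $B=1$, the standard CAB bound $\tilde O(n^{(D+1)/(D+2)})$ applies [4].

For $B\ge2$, modify Algorithm 1 as follows. Use nested dyadic cubes of side $2^{-\ell}$ as tiles, and set $d=1$. In each cube that meets $\mathcal Z_k$, choose one point of $\mathcal Z_k$ as its anchor. At level 0, average the anchor's risk signal. At level $\ell\ge1$, train the anchor together with the anchor of the parent cube, and average the difference of their signals.

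By (8), this difference has second moment at most $C2^{-\ell}$. Along the cubes containing $x$, the means telescope to the risk of the level-$k$ anchor, which is within $C2^{-k}$ of $J(x)$. The argument of Appendix A from (12) onward applies with $\kappa=D$. It gives $\tilde O(n^{D/(D+1)})$. ∎

## Appendix D: Proof of Lemma 1

We use two published results. For a tuple $F$ of polynomials, $|F|$ denotes its pointwise Euclidean norm.

**Semicontinuity** (Demailly and Kollár [16, Main Theorem 0.2(2)]). *Let $F_m\to F\not\equiv0$ coefficientwise, where these are tuples of polynomials on $\mathbb C^D$ of fixed length and bounded degree. Let $K$ be compact and $0<s<s'$. If $|F|^{-2s'}$ is integrable near $K$, then $|F_m|^{-2s}\to|F|^{-2s}$ in $L^1$ on a neighborhood of $K$.*

This is their theorem applied to the plurisubharmonic functions $\log|F_m|$. These functions are locally uniformly bounded above and converge almost everywhere, so they converge in $L^1_{\rm loc}$, as the theorem requires.

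**Yomdin–Gromov lemma** (see [17]). *Fix $D$, $R$, a degree bound, and an integer $r\ge1$. There is a constant $C$ with the following property. For every real polynomial $P$ within the degree bound, the set $\{x\in[-R,R]^D:P(x)\le0\}$ is the union of the images of at most $C$ maps of class $C^r$ defined on $(0,1)^D$, whose partial derivatives up to order $r$ are bounded by $C$.*

Charts of lower dimension are regarded here as maps that ignore some variables.

Write $\kappa=\kappa(B)$. Since $\kappa>0$, we have $B<M$. We may enlarge $U$ to dimension exactly $B$. Take an orthonormal basis $e_1,\dots,e_{M-B}$ of $U^\perp$, and let $F$ be the tuple of polynomials $W\langle e_m,v\rangle$ in the coordinates (2). Then $|F|=W\sigma_U$ at real points.

These tuples form a compact family, and the components of each tuple are linearly independent. The image of $\mathcal X$ lies in a cube $[-R,R]^D$, on which $W$ and the Jacobian of the change of variables are bounded. It suffices to prove, uniformly over the family and for $\epsilon\le1$, that

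$$\operatorname{vol}(E)\le C\epsilon^c,\qquad E=\{x\in[-R,R]^D:|F(x)|\le\epsilon\}. \tag{16}$$

Steps 1 and 2 follow the degeneration argument of [13] and [15].

*Step 1: monomials.* Let $\Lambda\subset\mathcal I$ have $M-B$ elements. For $z\in\mathbb C^D$ with $0<|z_j|<1$, put $y_j=-\log|z_j|$ and $\mu=\min_{\alpha\in\Lambda}\langle y,\alpha\rangle$.

If $\mu>0$, then $\mathcal A(y/\mu)$ is disjoint from $\Lambda$, so it has at most $B$ elements. By (4), $\sum_jy_j\ge\kappa\mu$. This inequality is trivial if $\mu=0$. Thus

$$\max_{\alpha\in\Lambda}|z^\alpha|\ge|z_1\cdots z_D|^{1/\kappa}.$$

Consequently, $|(z^\alpha)_{\alpha\in\Lambda}|^{-2s}$ is integrable near 0 for every $s<\kappa$.

*Step 2: one tuple.* Fix $F$ and $z_0\in\mathbb C^D$. The components of $F(z_0+z)$ span a complex space of dimension $M-B$, with exponents in $\mathcal I$. Put $\omega_j=(q+1)^{j-1}$, so that the weights $\langle\omega,\alpha\rangle$ are distinct on $\mathcal I$. Gaussian elimination gives a basis

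$$f_\alpha(z)=z^\alpha+\text{terms of larger weight},\qquad\alpha\in\Lambda,$$

for some $\Lambda\subset\mathcal I$ of size $M-B$. As $t\to0$,

$$t^{-\langle\omega,\alpha\rangle}f_\alpha(t^{\omega_1}z_1,\dots,t^{\omega_D}z_D)\to z^\alpha.$$

Let $0<s<\kappa$. By Step 1 and semicontinuity, the norm of this rescaled tuple, raised to the power $-2s$, is integrable near 0 for some $t>0$. Invertible linear changes of the variables and of the tuple preserve local integrability. Hence $|F|^{-2s}$ is integrable near $z_0$, and $z_0$ was arbitrary.

*Step 3: uniformity.* Fix $s\in(c,\kappa)$ and a closed polydisc $K$. The integrals $\int_K|F|^{-2s}$ are bounded over the family. Otherwise, compactness would give a convergent sequence of tuples whose integrals tend to infinity, contradicting Step 2 and semicontinuity. By Markov's inequality, for all $w>0$,

$$\operatorname{vol}_{2D}\{z\in K:|F(z)|\le w\}\le Cw^{2s}. \tag{17}$$

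*Step 4: from complex to real volume.* Assume $\operatorname{vol}(E)>0$. Choose an integer $r\ge2$ with $s-D/r\ge c$, and apply the Yomdin–Gromov lemma to $|F|^2-\epsilon^2$. By the area formula, some chart $\Phi$ and some point $y_0\in(0,1)^D$ satisfy

$$|\det\Phi'(y_0)|\ge\operatorname{vol}(E)/C.$$

Put $h=\epsilon^{1/r}/3$. Choose a diagonal matrix $S$ of signs such that $y_0+hS[0,1]^D\subset(0,1)^D$. Let $\Psi$ be the Taylor polynomial of degree $r-1$, at 0, of the map $y\mapsto\Phi(y_0+hSy)$. Its coefficients are bounded by $C$, and

$$|\det\Psi'(0)|\ge h^D\operatorname{vol}(E)/C. \tag{18}$$

On $[0,1]^D$, the values of $\Psi$ lie within $Ch^r\le C\epsilon$ of $E$, so $|F\circ\Psi|\le C\epsilon$ there. The components of $F\circ\Psi$ have bounded degree, and all norms on such polynomials are equivalent. Hence $|F\circ\Psi|\le C\epsilon$ also on the complex unit polydisc $\mathbb D^D$. The image $\Psi(\mathbb D^D)$ lies in a fixed polydisc, so (17) gives

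$$\operatorname{vol}_{2D}\Psi(\mathbb D^D)\le C\epsilon^{2s}.$$

The real Jacobian of $\Psi$ on $\mathbb C^D$ is $|\det\Psi'|^2$. By Bézout's theorem, a point has at most $r^D$ preimages at which this Jacobian is nonzero. The sub-mean-value inequality and the area formula now give

$$\pi^D|\det\Psi'(0)|^2\le\int_{\mathbb D^D}|\det\Psi'|^2\le r^D\operatorname{vol}_{2D}\Psi(\mathbb D^D)\le C\epsilon^{2s}.$$

With (18), this yields $\operatorname{vol}(E)\le C\epsilon^{s-D/r}\le C\epsilon^c$, which is (16). ∎

## Appendix E: Proof of Proposition 1

*Part (a).* Set $B-1$ entries of $b$ to $1/2$ and the others to 1. Then $|\mathcal A(b)|=B$, which gives the upper bound.

Conversely, let $b$ be feasible, and let $k_j$ count the nonzero elements of $\mathcal A(b)$ on axis $j$. If $k_j=0$, then $b_j\ge1$. If $k_j=1$, then $b_j\ge1/2$, since $q\ge2$. Hence $b_j\ge1-k_j/2$ in all cases. Summing and using $\sum_jk_j\le B-1$ proves the claim.

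For the other parts, $D=4$ and $q\ge30$. Order the entries so that $b_1\le b_2\le b_3\le b_4$. Write an exponent $\alpha$ as the nondecreasing word that contains the letter $j$ exactly $\alpha_j$ times, and call $\langle b,\alpha\rangle$ its weight. The following 28 *basic* words have weight at most $b_2+b_3+b_4$:

- the 14 words of length at most two other than 44, including the empty word;
- the 14 words of length three whose first letter is at most 2 and whose second letter is at most 3.

*Part (b).* For $b=(1/6,1/3,1/3,1/3)$, the condition is $\alpha_1+2(\alpha_2+\alpha_3+\alpha_4)\le5$. It has $6+3\cdot4+6\cdot2=30$ solutions, so $\kappa(30)\le7/6$.

The vector $b=0$ is infeasible. By rescaling, the reverse inequality follows if we show that $\sum_jb_j=7$ forces at least 31 words of weight at most 6. There are four cases.

1. Suppose $b_1\ge1$ and $b_1+b_2\le3$. The basic words qualify, and so do 1111, 1112, and 1122.
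2. Suppose $b_1\ge1$ and $b_1+b_2>3$. Then $b_3+b_4<4$, $3/2<b_3<2$, and $b_4<5/2$. The basic words qualify, and so do 44, 333, and 334.
3. Suppose $b_1\le1/5$. The 31 words made of at most 30 ones qualify.
4. Suppose $1/5<b_1<1$. The ten words of length at most two in the letters 2, 3, 4 have total weight $5(7-b_1)$. If such a word has weight $y$, then more than $(6-y)/b_1$ values of $m\ge0$ keep the weight at most 6 when $m$ ones are prefixed. All these values satisfy $m<30$. The total count exceeds $(60-5(7-b_1))/b_1=25/b_1+5>30$.

*Part (c).* For $b=(1/4,1/4,1/4,1/4)$, the set $\mathcal A(b)$ consists of the 35 words of length at most three. So $\kappa(B)\le1$ for $B\ge35$.

Conversely, we show that $\sum_jb_j\le1$ implies $|\mathcal A(b)|\ge35$. Increasing $b$ only shrinks $\mathcal A(b)$, so we may assume $\sum_jb_j=1$. The case of equal entries was just counted. If $b_1=0$, the words made of at most 30 ones, optionally followed by a 2, give 62 elements.

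In the remaining case, $b_1>0$ and $b_j<b_{j+1}$ for some $j$. All 28 basic words have weight less than 1. Consider also the words

1111, 1112, 1113, 1114, 1122, 1123, 1124, 1133, 1134, 1222, 1223, 1224, 1233.

Each is at most 1234 letter by letter, and 1234 has weight 1. Those whose $(j+1)$-th letter is at most $j$ therefore have weight less than 1. There are 9, 10, and 9 of them for $j=1,2,3$, respectively. Hence $|\mathcal A(b)|\ge37$. ∎
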